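# Peer-to-Peer Federated Linear Bandits Have a Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer-to-peer federated linear bandits, $M$ agents exchange least-squares statistics that expire after $\gamma$ hops. Known regret bounds for this protocol scale with the clique cover number of the $\gamma$-th power of the network. Dubey and Pentland conjectured that the independence number $\alpha$ suffices. We ask whether this depends on the feature dimension $d$, and find a sharp threshold. For $d\le3$ the conjecture holds on every network: we obtain group regret $\widetilde O(\sqrt{\alpha MT}+M\gamma)$ over $T$ rounds. For every $d\ge4$ it fails, however the agents choose their actions. Moreover, for every $\eta>0$ there is a fixed dimension in which some networks with $\alpha\le M^\eta$ force regret $\Omega(M\sqrt T)$, the rate of agents that never communicate.

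## 1 Introduction

Federated bandit algorithms let many agents learn a common reward model while each serves its own users. In the decentralized protocol of Dubey and Pentland [1], the agents are the vertices of a graph $\mathcal G$. Each broadcasts noisy sums of its own least-squares statistics, and messages are dropped after $\gamma$ hops. An agent therefore hears only from its neighbors in the power graph $\mathcal G_\gamma$.

Their algorithm, Decentralized FedUCB, partitions $\mathcal G_\gamma$ into cliques and ignores messages between cliques. Its regret bound exceeds the centralized one by a factor $\sqrt{\bar\chi(\mathcal G_\gamma)\cdot\gamma}$, where $\bar\chi$ is the clique cover number. They attribute this factor to the analysis and conjecture that the true overhead is $\sqrt{\alpha(\mathcal G_\gamma)+\gamma}$.

Both expressions treat the network and the features as separate sources of difficulty. We ask whether they are separate: *can the graph parameter that governs regret change from one fixed dimension to the next?*

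**Contributions.** It can, and the change occurs between dimensions three and four.

- For $d\le3$, we give an algorithm with the conjectured overhead on every network, for adaptively chosen decision sets (Theorem 1). It has a private version with the same overhead (Corollary 1).
- For $d=4$ and every $\gamma$, we construct networks on which the factor $\sqrt{\bar\chi}$ is necessary and the conjecture fails by $M^{\Omega(1/\log\log M)}$. For $d=5$ it fails by $M^{\Omega(1)}$ (Theorem 2).
- In a larger fixed dimension, communication can be useless up to logarithms even though $\alpha\le M^\eta$ (Theorem 3).

The lower bounds use at most two fixed arms per agent. They hold without privacy noise or delay.

## 2 Related Work

**Multi-Agent and Distributed Bandits.** The form $\alpha+\gamma$ is known for context-free bandits [2]. Such bounds rest on the inequality $\sum_i w_i/\sum_{j\in\mathcal N(i)}w_j\le\alpha$ for positive weights and closed neighborhoods $\mathcal N(i)$ [3]. For linear and kernel rewards with expiring messages, the worst-case bounds we know of use clique covers [1, 4]. Singh et al. [5] give instance-dependent bounds with side observations. Wen et al. [6] show that $\alpha$ can be insufficient for feedback graphs on *arms*, using directed graphs and many contexts. Gossip algorithms [7] relay second-hand information indefinitely, so they belong to a different communication model.

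**Differential Privacy.** Tree-based noise [8] was applied to linear bandits by Shariff and Sheffet [9]. Zhou and Chowdhury [10] showed that the data-dependent synchronization schedule of [1] leaks information, and corrected its centralized rate to $M^{3/4}\sqrt{T/\varepsilon}$. We use a fixed schedule.

**Low-Rank Representations of Graphs.** Our lower bounds use an approximate form of Haemers' minrank [11]; see [12] for a related relaxation. The graphs we know of with small independence number and low-rank representations [13, 14] use a dimension that grows with the graph. For orthogonal representations this is unavoidable: if $n$ vertices receive nonzero vectors in $\mathbb R^r$ that are orthogonal along edges, grouping by sign pattern gives $\alpha\ge n/3^r$. Our constructions avoid this obstruction by using two families of vectors.

## 3 Background and Preliminaries

Let $\mathcal G$ be a connected graph on $M$ agents. The graph $\mathcal G_\gamma$ joins agents at distance at most $\gamma$, and $\mathcal N(i)$ is the closed neighborhood of $i$ in $\mathcal G_\gamma$. Write $\alpha=\alpha(\mathcal G_\gamma)$, $N=MT\ge2$, $\ell=\log(2N)$ and $\|x\|_V^2=x^\top Vx$.

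**Federated Contextual Bandit.** In round $t\le T$, agent $i$ receives a compact subset $\mathcal D_{i,t}$ of the unit ball of $\mathbb R^d$, which may depend on earlier rounds. It plays $x_{i,t}\in\mathcal D_{i,t}$ and observes $y_{i,t}=\langle\theta^*,x_{i,t}\rangle+\eta_{i,t}$. Here $\|\theta^*\|\le1$ and the noise is i.i.d. and 1-sub-Gaussian. We call $(i,t)$ a *pull*. The group pseudoregret is
$$\mathcal R_M(T)=\sum_{i,t}\max_{x\in\mathcal D_{i,t}}\langle\theta^*,x-x_{i,t}\rangle .$$

**Communication.** As in [1], messages carry Gram matrices and reward vectors. The *record* of a pull is $(xx^\top,yx)$. A record made by $i$ in round $t$ is usable throughout $\mathcal N(i)$ by round $t+\gamma$, on a fixed schedule, and travels no further.

**Definition 1 (Local Policy).** A policy is *local* if each action of agent $i$ is a function of its own decision sets and past rewards, the earlier records of agents in $\mathcal N(i)$, and a random seed shared by all agents.

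A local policy may know $\mathcal G$ and $T$. It may add noise to the records, batch them or discard them. In particular, Decentralized FedUCB is local.

## 4 The Dimension Threshold

### 4.1 Up to Three Dimensions

Let $G_{i,t}=\sum xx^\top$ and $s_{i,t}=\sum yx$, summed over the records usable by agent $i$ in round $t$. To allow for privacy, suppose the agent sees only $G_{i,t}+H_{i,t}$ and $s_{i,t}+h_{i,t}$, with $H_{i,t}$ symmetric. We call the perturbations *$\rho$-accurate* if, with probability at least $1-1/N$, every pull has $\|H_{i,t}\|_{\rm op}\le\rho$ and $\|h_{i,t}\|\le\rho$. Without privacy, $\rho=0$.

> **Algorithm 1: FedMinNorm** (agent $i$, round $t$)
>
> Parameters: $\lambda=\rho+2+\log(27N^5)$ and $\nu=\sqrt{N/(\alpha\lambda\ell^3)}$.
>
> 1. Set $V=(\lambda+\rho)I+G_{i,t}+H_{i,t}$ and $\bar\theta=V^{-1}(s_{i,t}+h_{i,t})$.
> 2. Let $\hat\theta$ be the point of least Euclidean norm with $\|\hat\theta-\bar\theta\|_V\le5\sqrt\lambda$. If $V$ is not positive definite, use $\hat\theta=0$.
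> 3. Let $\hat x$ maximize $\langle\hat\theta,x\rangle$ over $\mathcal D_{i,t}$. Put $g(x)=\langle\hat\theta,\hat x-x\rangle$ and $z(x)=(x-\hat x)/\sqrt{1+\nu g(x)}$.
> 4. Choose $x^1,x^2,x^3\in\mathcal D_{i,t}$ such that every $z(x)$ is a linear combination of the $z(x^k)$ with coefficients in $[-1,1]$.
> 5. Play $x^k$ with probability $p_k=1/(6+6\nu g(x^k))$, and otherwise play $\hat x$.

For step 4, take a basis of maximum volume among the vectors $z(x)$, padded with $\hat x$ if necessary. Cramer's rule gives the bound on the coefficients. Steps 3–5 are inverse-gap weighting on a reweighted barycentric spanner, due to Zhu et al. [15].

**Theorem 1 (Group Regret for $d\le3$).** *Let $d\le3$ and let the perturbations be $\rho$-accurate. On every network, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_M(T)=O\Big(\sqrt{\alpha MT(\rho+\ell)\,\ell^3}+M\gamma\ell\Big).$$
*For $\rho=0$ and $T\ge\gamma M$, this is $\widetilde O(\sqrt{(\alpha+\gamma)MT})$.*

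The proof colors the pulls with $O(\ell^3)$ colors so that pulls of one color are informative about one another. In the plane this can be done by sorting directions periodically. In three dimensions, a difficult decision compares two arms whose difference is almost orthogonal to $\theta^*$, so the problem is almost planar. The minimum-norm estimate controls the remaining coordinate.

### 4.2 Four Dimensions and Beyond

We now give every agent a direction of $\theta^*$ that matters to it but is nearly invisible to its neighbors.

**Definition 2 (Blind System).** An *$(r,K)$-blind system* on a graph $\mathcal H$ assigns to each vertex $i$ vectors $x_i,u_i\in\mathbb R^r$ with
$$\|x_i\|\le1,\qquad\|u_i\|\le K,\qquad\langle u_i,x_i\rangle=1,\qquad\sum_{j\text{ adjacent to }i}\langle u_i,x_j\rangle^2\le1 .$$

**Proposition 1 (From Blindness to Regret).** *Let $\mathcal H$ have $n$ vertices and an $(r,K)$-blind system, and let $\gamma,m\ge1$ be integers. There is a connected network with*
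$$nm<M\le nm+n(n+\gamma),\qquad\alpha(\mathcal G_\gamma)=\alpha(\mathcal H),\qquad\bar\chi(\mathcal G_\gamma)\le n,$$
*and with $M=nm+1$ if $\gamma=1$, that has the following property. If $mT\ge16rK^2$, every local policy has $\mathbb E\,\mathcal R_M(T)\ge n\sqrt{mT}/500$ on some instance of dimension $r+1$.*

**Proposition 2 (Blindness in Rank Three).** *For every large integer $L$, there is a graph with $n=(60^4L)^L$ vertices, independence number at most $e^{-L/40}n$, and a $(3,O(4^{L^2}))$-blind system. With rank $4$ in place of $3$, the same holds with $n=60^{2L}$.*

**Theorem 2 (Lower Bound for $d\ge4$).** *There is an absolute constant $c>0$ such that, for every $\gamma\ge1$, infinitely many connected networks have the following property. For every $T\ge\exp(\log^2M)$ and every local policy, some instance with $d=4$ has*
$$\mathbb E\,\mathcal R_M(T)\ge c\sqrt{MT}\,\max\Big\{\sqrt{\bar\chi(\mathcal G_\gamma)},\ M^{c/\log\log M}\sqrt{\alpha+\gamma}\Big\}.$$
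*For $d=5$, the same statement holds with $M^c$ in place of $M^{c/\log\log M}$.*

At $T=\lceil\exp(\log^2M)\rceil$, the gap exceeds every power of $\log(MT)$. Padding with zeros extends the theorem to all larger dimensions.

**Remark 1 (Tightness and the Elliptical Potential).** Proposition 1, applied to an edgeless graph with $x_i=u_i=1$ and $m=n+\gamma$, shows that the term $\sqrt{\alpha MT}$ in Theorem 1 is necessary. Proposition 2 shows that Theorem 1 cannot follow from a network version of the elliptical potential lemma. Indeed, for $T\ge K^2$, Cauchy–Schwarz with $u_i$ gives
$$T\,x_i^\top\Big(I+T\sum_{j\in\mathcal N(i)}x_jx_j^\top\Big)^{-1}x_i\ge\frac13$$
at every vertex. So the matrix analogue of the inequality of [3] already fails in dimension three.

**Proposition 3 (Blindness with Small Independence Number).** *For every integer $k\ge2$ there is $r\le2^{k(4k+1)}$ such that, for infinitely many $n$, some $n$-vertex graph has independence number at most $n^{15/k}$ and an $(r,n^7)$-blind system.*

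**Theorem 3 (No Gain from Communication).** *For every $\eta\in(0,1)$ there is a dimension $d=\exp(O(\eta^{-2}))$ with the following property. For $\gamma=1$, on infinitely many connected networks with $\alpha\le M^\eta$ and for all $T\ge M^{15}$, every local policy has*
$$\mathbb E\,\mathcal R_M(T)\ge M\sqrt T/1000$$
*on some instance.*

For comparison, agents that run the algorithm of [16] in isolation obtain $O(dM\sqrt T\log T)$.

### 4.3 Privacy Guarantees

Federated $(\varepsilon,\delta)$-differential privacy [1] treats the agents' logs as inputs. It requires each agent's actions to be $(\varepsilon,\delta)$-differentially private with respect to changing one pair $(x,y)$ in another agent's log. Theorems 2 and 3 hold for all local policies, so they cover every privacy budget.

For the upper bound, let rewards be bounded by a constant and let $\varepsilon\le1$. The Gaussian tree mechanism [8, 9] releases all prefix sums of a sequence of bounded records with $(\varepsilon,\delta)$-differential privacy. Each released entry carries data-independent, centered Gaussian noise of variance $O(\ell^2\log(2/\delta)/\varepsilon^2)$.

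Let every agent broadcast its noisy prefix sum in every round. Privacy follows by post-processing. An agent adds at most $M$ independent releases, so a Gaussian tail bound gives $\rho=O(\sqrt{M\ell^3\log(2/\delta)}/\varepsilon)$. Theorem 1 now yields the following.

**Corollary 1 (Private Group Regret).** *For $d\le3$, Algorithm 1 with tree-based noise is federated $(\varepsilon,\delta)$-differentially private and has expected regret $\widetilde O(M^{3/4}\sqrt{\alpha T/\varepsilon}+M\gamma)$.*

The first term is $\sqrt\alpha$ times the centralized rate of [10]. We do not claim that its dependence on $M$ and $\varepsilon$ is optimal.

## 5 Discussion and Conclusion

When agents exchange first-hand statistics that expire, the conjectured overhead $\sqrt{\alpha+\gamma}$ is attainable on all networks, up to logarithms, exactly when $d\le3$. From dimension four on, there are networks where the much larger clique cover number is a real cost of the protocol.

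The lower bounds depend on this protocol. They do not apply if agents rebroadcast information derived from other agents' records, whether directly or through a side channel such as the sign of a played arm, which a record omits. Either practice lets information travel beyond $\gamma$ hops.

We leave open whether the gap is polynomial already at $d=4$, and how fast the dimension in Theorem 3 must grow as $\eta\to0$.

## Appendix A: Full Proofs

### A.1 Proof of Theorem 1

Pad with zeros so that $d=3$. For a given pull, put $u=\theta^*-\hat\theta$. Call an arm $x$ *admissible* if $|\langle\theta^*,z(x)\rangle|\le2|\langle u,z(x)\rangle|$. The admissible arms form a compact set containing $\hat x$. Let $w$ be the maximum of $|\langle u,z(x)\rangle|$ over this set, and let $z$ be a vector $z(x)$ attaining it.

**Lemma 1 (One Pull).** *Let $X$ be the arm drawn in step 5. Then $\langle v,z\rangle^2\le36\,\mathbb E\langle v,X\rangle^2$ for every $v\in\mathbb R^3$. The expected regret of $X$ is at most $2/\nu+2\nu w^2$.*

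*Proof.* The arm $\hat x$ is drawn with probability at least $1/2\ge\sum_kp_k$. Hence
$$\mathbb E\langle v,X\rangle^2\ge\sum_kp_k\big(\langle v,x^k\rangle^2+\langle v,\hat x\rangle^2\big)\ge\frac1{12}\sum_k\langle v,z(x^k)\rangle^2\ge\frac1{36}\langle v,z\rangle^2 .$$

Let $x^*$ be optimal. Put $r=\langle\theta^*,x^*-\hat x\rangle$ and $\Delta_k=\langle\theta^*,\hat x-x^k\rangle$. The expected regret is $r+\sum_kp_k\Delta_k$.

Since $\langle u,x^*-\hat x\rangle=r+g(x^*)\ge r\ge0$, the arm $x^*$ is admissible. If $r>1/\nu$, then
$$w^2\ge\frac{(r+g(x^*))^2}{1+\nu g(x^*)}\ge\frac r\nu .$$
So $r\le1/\nu+\nu w^2$ in every case.

Write $g=g(x^k)$. If $\Delta_k\le2(g+1/\nu)$, then $p_k\Delta_k\le1/(3\nu)$. Otherwise $\langle u,\hat x-x^k\rangle=\Delta_k-g\ge\Delta_k/2$, so $x^k$ is admissible. Since $\Delta_k\ge2/\nu$, we then have
$$w^2\ge\frac{\Delta_k^2}{4(1+\nu g)}\ge\frac{3p_k\Delta_k}{\nu}.$$
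Adding the bounds for $r$ and the three arms proves the claim. ∎

**Lemma 2 (Coloring).** *Let $(u_e,z_e)$ be a family of pairs in $\mathbb R^3$, and put $w_e=|\langle u_e,z_e\rangle|$. Suppose that*
$$\|u_e\|\le2\|\theta^*\|,\qquad\|z_e\|\le2,\qquad w_e\ge1/N,\qquad|\langle\theta^*,z_e\rangle|\le2w_e .$$
*Then the family can be colored with $O(\ell^3)$ colors so that any $e,f$ of the same color satisfy $w_e\le2w_f$ and $|\langle u_e,z_f\rangle|\ge w_f/4$.*

*Proof.* Rotate so that $\theta^*$ lies on the third axis. For a given $e$, let $k$ index a coordinate of $z_e$ of largest absolute value. Put
$$v_e=z_e/z_{e,k}\in[-1,1]^3,\qquad h_e=|\langle u_e,v_e\rangle|\in[1/(2N),4].$$
Name the other two coordinates $l,m$ by a fixed rule, with $l=3$ whenever $k\ne3$. In all cases $|v_{e,l}|\le|v_{e,3}|$, so $\|\theta^*\|\,|v_{e,l}|\le2h_e$.

Let $h$ and $b$ be the powers of two with $h\le h_e<2h$ and $b\le\max(|u_{e,m}|,h/16)<2b$. Give $e$ the color
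$$\Big(k,\ \lfloor\log_2w_e\rfloor,\ h,\ b,\ \big\lfloor8\|\theta^*\|v_{e,l}/h\big\rfloor,\ \big\lfloor8bv_{e,m}/h\big\rfloor\bmod25\Big).$$
The second, third and fourth entries take $O(\ell)$ values each. The others take $O(1)$ values.

Let $e,f$ share a color. Then $w_e\le2w_f$, and
$$\langle u_e,v_f\rangle=\langle u_e,v_e\rangle+u_{e,l}(v_{f,l}-v_{e,l})+u_{e,m}(v_{f,m}-v_{e,m}).$$
In absolute value, the first term lies in $[h,2h)$ and the second is at most $h/4$. For the third term there are two cases.

- If the last floors agree before reduction modulo 25, the third term is at most $h/4$ in absolute value.
- Otherwise $|v_{f,m}-v_{e,m}|>3h/b$. This forces $b>h$, hence $|u_{e,m}|\ge b$. The third term then exceeds $3h$ in absolute value.

Either way $|\langle u_e,v_f\rangle|\ge h/2\ge h_f/4$. Multiply by $|z_{f,k}|$. ∎

*Proof of Theorem 1.* Define the undelayed Gram matrix
$$W_{i,t}=\lambda I+\sum_{j\in\mathcal N(i),\,s\le t}x_{j,s}x_{j,s}^\top,$$
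with $W_{i,t}=\lambda I$ for $t\le0$. We work on three events, each of probability at least $1-1/N$. Their failure contributes at most $6$ to the expected regret.

**Confidence.** The first event is $\rho$-accuracy, which gives $\lambda I\preceq V-G_{i,t}\preceq3\lambda I$.

The records usable at $(i,t)$ have a deterministic index set. By Theorem 1 of [16], with probability at least $1-N^{-2}$, the sum $\sum\eta x$ over this set satisfies
$$\Big\|\sum\eta x\Big\|^2_{(\lambda I+G_{i,t})^{-1}}\le4\log N+\log\det(I+G_{i,t}/\lambda)\le2\lambda .$$
The second event is that this holds for all pulls. Since
$$V(\bar\theta-\theta^*)=\sum\eta x+h_{i,t}-(V-G_{i,t})\theta^*,$$
we get $\|\bar\theta-\theta^*\|_V\le(\sqrt2+1+\sqrt3)\sqrt\lambda\le5\sqrt\lambda$. So $\theta^*$ is feasible in step 2, and every pull satisfies
$$\|u\|\le2\|\theta^*\|,\qquad\|u\|_V^2\le100\lambda.\tag{1}$$

**Coverage.** Let $\mathbb E_s$ denote expectation over the draw in step 5 of round $s$. The third event is that, for all $i,t,v$,
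$$\sum_{j\in\mathcal N(i),\,s\le t}\mathbb E_s\langle v,x_{j,s}\rangle^2\le2\|v\|^2_{W_{i,t}}.\tag{2}$$
To bound its probability, fix $i,t$ and a unit vector $v$, and write $a=\langle v,x_{j,s}\rangle^2\in[0,1]$. Since $e^{-a}\le1-a/2$, the exponentials of the partial sums of $\frac12\mathbb E_sa-a$ form a supermartingale. So the full sum exceeds $\log(27N^5)$ with probability at most $1/(27N^5)$.

Take a union bound over the $N$ pulls and a $1/N$-net of the sphere with at most $27N^3$ points. The sum is $2N$-Lipschitz on the sphere, so it is at most $\lambda$ for every unit $v$. This is (2).

**Delay.** Call $(i,t)$ *late* if $\det W_{i,t}>2\det W_{i,t-\gamma}$. For each agent and each residue of $t$ modulo $\gamma$, there are at most $3\log_2(1+N)$ late pulls. Late pulls therefore cost $O(M\gamma\ell)$ in total.

For any other pull $e=(i,t)$, the eigenvalues of $W_{i,t-\gamma}^{-1}W_{i,t}$ are at least 1 and have product at most 2. Thus $W_{i,t}\preceq2W_{i,t-\gamma}\preceq2V$. Lemma 1, (2) and (1) give
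$$\sum_{j\in\mathcal N(i),\,s\le t}\langle u_e,z_{j,s}\rangle^2\le B:=14400\lambda.\tag{3}$$

**Counting.** Apply Lemma 2 to the pulls that are not late and have $w_e\ge1/N$. Fix a color class, and let $w_0$ be its least value of $w_e$.

Select a latest remaining pull of the class, say by agent $i$, and delete all remaining pulls of the class made by agents in $\mathcal N(i)$. By (3) and Lemma 2, this deletes at most $16B/w_0^2$ pulls. Repeat until the class is empty. The selected agents are distinct and pairwise nonadjacent, so there are at most $\alpha$ steps. Hence $\sum w_e^2\le64B\alpha$ over the class.

Pulls with $w_e<1/N$ add at most 1. So $\sum w_e^2=O(\alpha\lambda\ell^3)$ over all pulls that are not late. Lemma 1 gives
$$\mathbb E\,\mathcal R_M(T)=O\big(N/\nu+\nu\alpha\lambda\ell^3+M\gamma\ell\big),$$
and the choice of $\nu$ completes the proof. ∎

### A.2 Proof of Proposition 1

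**The network.** Create one *port* for each vertex of $\mathcal H$.

- If $\gamma$ is odd, join the ports as in $\mathcal H$ and add a hub adjacent to all of them.
- If $\gamma$ is even, add a clique with one node for each vertex and each edge of $\mathcal H$. Join each port to the nodes of its vertex and its incident edges.

Attach to each port a path of length $\lfloor(\gamma-1)/2\rfloor$. Replace its endpoint, which may be the port itself, by $m$ mutually adjacent copies. These copies form *group $i$*.

Groups $i\ne j$ are at distance $\gamma$ if $ij$ is an edge of $\mathcal H$, and at distance $\gamma+1$ otherwise. Every node outside the groups is within distance $\gamma$ of all nodes. There are at most $n(n+\gamma)$ such nodes, and exactly one when $\gamma=1$. This gives the stated graph parameters.

**The instance.** Let $f_a(s)=a^{-1}\cos^2(\pi s/2a)$ on $[-a,a]$, a probability density. Put $\tau=mT$ and $\Delta=\tau^{-1/2}$. Since $K\ge1$, we have $\Delta\le1/4$. The reward noise has density $f_1$.

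Independently draw the coordinates of $\theta\in\mathbb R^r$ from $f_{1/(4\sqrt r)}$, and $\xi_1,\dots,\xi_n$ from $f_\Delta$. Set
$$\theta^*=(\theta,\tfrac12),\qquad b_i=\langle\theta,x_i\rangle-\xi_i,\qquad v_i=(x_i/2,\,-b_i).$$
Both $\theta^*$ and $v_i$ lie in the unit ball, and $\langle\theta^*,v_i\rangle=\xi_i/2$. Agents in group $i$ always receive $\{v_i,-v_i\}$, and all other agents receive $\{0\}$. Choosing the wrong sign costs $|\xi_i|$.

The noise is symmetric, so we may generate it as the played sign times an independent variable $\tilde\eta\sim f_1$. A record from group $j$ then equals $(v_jv_j^\top,Yv_j)$ with $Y=\xi_j/2+\tilde\eta$, whichever sign was played.

Let $O_i$ consist of $b_j$ and all $\tau$ values $Y$ of group $j$, for every $j$ equal or adjacent to $i$. Under a local policy, each action in group $i$ is a function of $O_i$ and the seed.

**Indistinguishability.** Fix $0<s\le\Delta/10$ and write $Q_{ij}=\langle u_i,x_j\rangle$. For $j$ equal or adjacent to $i$, consider the shifts
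$$\theta\mapsto\theta+2su_i,\qquad\xi_j\mapsto\xi_j+2sQ_{ij},\qquad\tilde\eta\mapsto\tilde\eta-sQ_{ij}\ \text{ in group }j .$$
They leave $O_i$ unchanged and turn $\xi_i=-s$ into $\xi_i=s$.

Shifting $f_a$ by $h$ changes $\sqrt{f_a}$ by at most $h^2\int((\sqrt{f_a})')^2=\pi^2h^2/(4a^2)$ in squared $L^2$ norm. This squared Hellinger distance is subadditive over independent variables and bounds the squared total variation distance. Apply this to all the shifted variables other than $\xi_i$. The laws of $O_i$ given $\xi_i=s$ and given $\xi_i=-s$ satisfy
$$\mathrm{TV}^2\le\frac{\pi^2}4\Big(64rK^2s^2+\frac{4s^2}{\Delta^2}+2\tau s^2\Big)\le\frac{10\pi^2}4\,\tau s^2\le\frac14 .$$

So at each pull of group $i$, the two conditional error probabilities sum to at least $1/2$. The pull has expected regret at least
$$\frac12\int_0^{\Delta/10}sf_\Delta(s)\,ds\ge\frac{\Delta}{500}.$$
There are $n\tau$ pulls in the groups. Hence some realization of $(\theta,\xi)$ has expected regret at least $n\sqrt\tau/500$. ∎

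### A.3 Proofs of Proposition 2 and Theorem 2

Each vertex will be a point in the plane together with a line through it. Along an edge, each point lies almost exactly one unit above the other's line. We arrange for this to happen at $L$ widely separated scales. Separated scales are used in a similar way for excluded distances by Bukh [17].

**The graph.** Let $q=60$. A *state* is a triple of integer vectors $p=(a,b,c)$, with $a,b$ indexed by $1,\dots,L$ and $c$ indexed by $0,\dots,L-1$. Define bijections of the set of states:

- $X_j$ adds 1 to $a_j$, and adds $b_m$ to $c_{j-m}$ for each $m\le j$.
- $Y_j$ adds 1 to $b_j$.

The maps $X_j$ commute with each other, as do the maps $Y_j$. Also, $X_j$ commutes with $Y_m$ when $m>j$.

The vertices are the $n=(q^4L)^L$ states whose entries of $a,b$ lie in $[0,q)$ and whose entries of $c$ lie in $[0,q^2L)$. Join two vertices $p,p'$ by an undirected edge if, for some $j$,
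$$p'=\prod_{m>j}Y_m^{e_m}\prod_{m<j}X_m^{e_m}\;X_jY_jX_j\,p,\qquad e_m\in\{-1,0,1\}.\tag{4}$$
There are no loops, since $a_j$ increases by 2. Every degree is at most $L3^L$.

**Independent sets.** Let $A$ be a set of more than $e^{-L/40}n$ vertices, and let $P$ be uniform on $A$. Using independent fair bits $\xi_m,\zeta_m$, put
$$U_j=\prod_{m<j}X_m^{\xi_m},\qquad U'_j=\prod_{m>j}Y_m^{\zeta_m}.$$
Define the total variation distances between laws
$$s_j=\mathrm{TV}(U_jP,X_jU_jP),\qquad t_j=\mathrm{TV}(U_j'P,Y_jU_j'P).$$
Let $\mathsf H$ denote entropy in nats. Since $X_j$ is a bijection, Pinsker's inequality gives
$$\mathsf H(U_{j+1}P)-\mathsf H(U_jP)=I(\xi_j;U_{j+1}P)\ge s_j^2/2 .$$
Likewise $\mathsf H(U'_{j-1}P)-\mathsf H(U'_jP)\ge t_j^2/2$.

The map $U_{L+1}$ raises each entry of $a$ by at most 1 and each entry of $c$ by at most $qL$. So $U_{L+1}P$ takes at most $n(1+1/q)^{2L}$ values. Similarly, $U_0'P$ takes at most $n(1+1/q)^L$ values. Telescoping gives
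$$\sum_{j=1}^L(s_j^2+t_j^2)\le\frac{6L}q+4\log\frac n{|A|}<\frac L5 .$$
Thus some $j$ has $s_j^2+t_j^2<1/5$, and so $2s_j+t_j<1$ by Cauchy–Schwarz.

Put $Z=U_j'U_jP=U_jU_j'P$. The map $X_j$ commutes with $U_j'$, and $Y_j$ commutes with $U_j$. By data processing, $\mathrm{TV}(Z,X_jZ)\le s_j$ and $\mathrm{TV}(Z,Y_jZ)\le t_j$. The triangle inequality gives
$$\mathrm{TV}(Z,X_jY_jX_jZ)\le2s_j+t_j<1 .$$
The two supports therefore meet. That is, $g'p'=X_jY_jX_j\,g\,p$ for some $p,p'\in A$ and some values $g,g'$ of $U_j'U_j$. Since $g$ commutes with $X_j$ and $Y_j$, this is relation (4). So $A$ contains an edge.

**The blind system.** Let $R=2^L$, and attach to each state the real numbers
$$x=\sum_ja_jR^j,\qquad y=\sum_jb_jR^{-j},\qquad z=\sum_jc_jR^j .$$
Put $D(p,p')=z'-z-y(x'-x)$. This is the height of $(x',z')$ above the line through $(x,z)$ with slope $y$.

The map $Y_m^{\pm1}$ adds $\pm R^{-m}$ to $y$. While the entries of $b$ lie in $[0,q]$, the map $X_m^{\pm1}$ adds $\pm R^m$ to $x$ and $\pm yR^m+O(1/R)$ to $z$. So along (4), for some $\sigma=O(R^{j-1})$,
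$$x'-x=2R^j+\sigma,\qquad y'-y=R^{-j}+O(R^{-j-1}),$$
$$z'-z=yR^j+(y+R^{-j})(R^j+\sigma)+O(L/R).$$
It follows that $D(p,p')=1+O(L/R)$ and $(x'-x)(y'-y)=2+O(1/R)$. The identity $D(p,p')+D(p',p)=(x'-x)(y'-y)$ then gives $D(p',p)=1+O(L/R)$ as well. Now
$$1-D(p,p')=\big\langle(1+z-xy,\ y,\ -1),\ (1,\ x',\ z')\big\rangle .$$
This inner product is 1 when $p'=p$. Its squares, summed over the neighbors $p'$ of $p$, total $O(L^33^L/4^L)\le1$. Both vectors have norm $O(R^L)$, so rescaling gives a $(3,O(4^{L^2}))$-blind system.

For rank 4, delete the component $c$ throughout, so that $n=q^{2L}$. The bounds on degrees and independent sets remain valid. Use $1-\frac12(x'-x)(y'-y)$, which is linear in $(1,x',y',x'y')$, with the same norm bounds. ∎

*Proof of Theorem 2.* Apply Proposition 1 to these graphs with $m=n+\gamma$, so that $n^2\le M\le2nm$. For large $L$, the condition $T\ge\exp(\log^2M)$ implies $T\ge e^{60L^2}\ge16rK^2$. The regret is then at least $\sqrt{nMT/2}/500$.

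We have $n\ge\bar\chi(\mathcal G_\gamma)$ and, for large $L$, $n\ge e^{L/40}(\alpha+\gamma)/2$. Finally, $L=\Theta(\log M/\log\log M)$ in rank 3, and $L=\Theta(\log M)$ in rank 4. ∎

### A.4 Proofs of Proposition 3 and Theorem 3

In this section, constants depend only on $k$, and $\delta>0$ is a small parameter unrelated to privacy. For points $p=(x,y,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$, define the antisymmetric function
$$\omega(p,p')=z'-z+\langle x,y'\rangle-\langle y,x'\rangle .$$
On the cube $\mathcal C=[0,1]^{2k+1}$ we have $|\omega|\le k+1$. The next lemma separates low and high frequencies, in the spirit of the incidence lower bounds of Cohen, Pohoata and Zakharov [18].

**Lemma 3 (Dense Sets Realize Small Values).** *Let $0<\delta'\le\delta$, with $\delta$ small enough. If $A\subseteq\mathcal C$ has measure $a\ge\delta^{k/3}$, then the pairs in $A^2$ with $\delta\le\omega\le\delta+\delta'$ have measure at least $ca^4\delta'$.*

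*Proof.* Let $f$ be the indicator of $A$. For $s,b\in\mathbb R^k$ and $e\in\mathbb R$, put
$$p(x)=\big(x,\ b+s\circ x,\ e+\langle b,x\rangle\big),$$
where $\circ$ is the entrywise product. Direct substitution gives $\omega(p(x),p(x'))=0$. With $s$ standard Gaussian, define
$$F_s(b,e)=\int f(p(x))\,dx,\qquad\Gamma(t)=\mathbb E\int F_s(b,e)F_s(b,e+t)\,db\,de .$$
Each $F_s$ has integral $a$. When $s\in[0,1]^k$, it is supported in $[-1,1]^k\times[-k,k+1]$. Cauchy–Schwarz gives $\Gamma(0)\ge ca^2$.

Take unitary Fourier transforms of $F_s$ in $(b,e)$ and of $f$ in $(y,z)$. A change of variables gives
$$\widehat F_s(\xi,\lambda)=\int\hat f(x,\xi-\lambda x,\lambda)\exp\Big(i\sum_js_j\phi_j(x_j)\Big)dx,\qquad\phi_j(t)=t(\xi_j-\lambda t).$$
So $\mathbb E|\widehat F_s(\xi,\lambda)|^2$ is a quadratic form in $x\mapsto\hat f(x,\xi-\lambda x,\lambda)$, with kernel
$$\prod_j\exp\big(-\tfrac12(\phi_j(x_j)-\phi_j(x_j'))^2\big).$$
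The preimage of any unit interval under $\phi_j$ has length at most $2|\lambda|^{-1/2}$. Hence each row of the kernel has integral at most $C|\lambda|^{-k/2}$. Schur's test and Plancherel's theorem give
$$\int_{|\lambda|>1/t}\int\mathbb E|\widehat F_s|^2\,d\xi\,d\lambda\le Ct^{k/2}a .$$
We have $\Gamma(t)=\iint\cos(\lambda t)\,\mathbb E|\widehat F_s|^2$, and $\cos(\lambda t)\ge1/2$ when $|\lambda t|\le1$. So for $t\in[\delta,2\delta]$,
$$\Gamma(t)\ge\tfrac12\Gamma(0)-\tfrac32Ct^{k/2}a\ge c_1a^2 .$$

Changing variables from $(x,b,e)$ to $p=p(x)$ gives
$$\Gamma(t)=\int_A\int_{[0,1]^k}\mathbb E f(p')\,dx'\,dp,$$
where $p'=(x',y',z')$ has $y'=y+s\circ(x'-x)$, and $z'$ is determined by $\omega(p,p')=t$.

Since $\int_0^1|x_j'-x_j|^{-1/2}dx_j'\le4$, Markov's inequality shows that the points $x'$ with $\prod_j|x_j'-x_j|<\kappa$ have measure at most $4^k\sqrt\kappa$. For $\kappa=(c_1a/(2\cdot4^k))^2$, they contribute at most $c_1a^2/2$ to $\Gamma(t)$. For all other $x'$, the density of $y'$ is at most $1/\kappa$. Therefore
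$$\int_A\iint f(p')\,dx'\,dy'\,dp\ge\kappa c_1a^2/2=ca^4 .$$
Integrate over $t\in[\delta,\delta+\delta']$, using $dz'=dt$. ∎

*Proof of Proposition 3.* We sample from a graph product, as Alon and Szegedy do [13], and control independent sets by the method of Kleitman and Winston [19].

Call $p,p'\in\mathcal C$ *linked* if $\delta\le|\omega(p,p')|\le\delta+\delta^{3k}$. Put $a_0=\delta^{k/3}$. By Lemma 3, every set of measure at least $a_0$ contains a point linked to a subset of it of measure at least $\mu:=c\delta^{4k}$.

**Containers.** Let $S\subset\mathcal C$ be finite, with no linked pair. Start with $A=\mathcal C$. While some $p\in S$ is linked to measure at least $\mu$ of $A$, add $p$ to a *fingerprint* and delete from $A$ all points linked to $p$. This takes at most $1/\mu$ steps and deletes no point of $S$.

The *container* is the set of points of the final $A$ that are linked to measure less than $\mu$ of $A$. It contains $S$ and is determined by the fingerprint. For any fingerprint, the container has measure less than $a_0$, by the choice of $\mu$.

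**The graph.** Take $n=\lfloor a_0^{-k}\rfloor=\lfloor\delta^{-k^2/3}\rfloor$ vertices. Give vertex $i$ independent uniform points $p_{i,1},\dots,p_{i,k}\in\mathcal C$. Join $i$ and $j$ if $p_{i,l}$ and $p_{j,l}$ are linked for some $l$.

Every independent set lies in a product of $k$ containers whose fingerprints come from the sample. There are at most $(n+1)^{k/\mu}$ choices of fingerprint indices. Fix one choice and condition on the vertices it uses. Each other vertex lies in the product independently, with probability at most $a_0^k\le1/n$. So at least $h$ of them do with probability at most $1/h!$.

A union bound with $h=O(\mu^{-1}\log n)$ shows that some outcome has independence number at most
$$k/\mu+h=O\big(\delta^{-4k}\log(1/\delta)\big)\le n^{15/k}.$$

**The blind system.** Define
$$Q_{ij}=\Big(\prod_{l=1}^k\big(1-\omega(p_{i,l},p_{j,l})^2/\delta^2\big)\Big)^k .$$
Then $Q_{ii}=1$. On an edge, one factor has absolute value at most $3\delta^{3k-1}$, and each other factor at most $(k+1)^2/\delta^2$. So $|Q_{ij}|\le\delta^{k^2}$ for small $\delta$. The sum of squares over the neighbors of $i$ is at most $n\delta^{2k^2}\le1$.

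For fixed $i$, the quantity $Q_{ij}$ is a polynomial of degree at most $2k$ in each point $p_{j,l}$. It is a combination of $r=\binom{4k+1}{2k}^k$ monomials, each bounded by 1, with coefficients $O(\delta^{-2k^2})=O(n^6)$. Let $x_j$ be the vector of monomials divided by $\sqrt r$, and let $u_i$ be the vector of coefficients times $\sqrt r$. For small $\delta$, this is an $(r,n^7)$-blind system. ∎

*Proof of Theorem 3.* Take $k=\lceil15/\eta\rceil$ in Proposition 3, and apply Proposition 1 with $\gamma=m=1$. Then $M=n+1$, $\alpha\le M^\eta$ and $d=r+1$. For large $n$, the condition $T\ge M^{15}$ implies $T\ge16rn^{14}$. The regret is at least $n\sqrt T/500\ge M\sqrt T/1000$. ∎

## References

1. A. Dubey and A. Pentland. Differentially-private federated linear bandits. NeurIPS 2020.
2. N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora. Delay and cooperation in nonstochastic bandits. COLT 2016.
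3. S. Mannor and O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS 2011.
4. A. Dubey and A. Pentland. Kernel methods for cooperative multi-agent contextual bandits. ICML 2020.
5. R. Singh, F. Liu, X. Liu and N. Shroff. Contextual bandits with side-observations. arXiv:2006.03951.
6. Y. Wen, Y. Han and Z. Zhou. Stochastic contextual bandits with graph feedback: from independence number to MAS number. NeurIPS 2024.
7. N. Korda, B. Szörényi and S. Li. Distributed clustering of linear bandits in peer to peer networks. ICML 2016.
8. C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC 2010.
9. R. Shariff and O. Sheffet. Differentially private contextual linear bandits. NeurIPS 2018.
10. X. Zhou and S. R. Chowdhury. On differentially private federated linear contextual bandits. arXiv:2302.13945.
11. W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. IEEE Transactions on Information Theory, 1979.
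12. D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.
13. N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. Graphs and Combinatorics, 1999.
14. A. Golovnev and I. Haviv. The (generalized) orthogonality dimension of (generalized) Kneser graphs: bounds and applications. arXiv:2002.08580.
15. Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: made practical. ICML 2022.
16. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
17. B. Bukh. Measurable sets with excluded distances. Geometric and Functional Analysis, 2008.
18. A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. Inventiones Mathematicae, 2025.
19. D. Kleitman and K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.
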